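\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of optimal tuning for lazy ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lazy approximate Bayesian computation (ABC) interrupts each simulation, finishes it only with some probability, and reweights to compensate. The main theorem of \citet{Prangle:2014} says that effective sample size per unit time is greatest when this probability follows a square root rule, multiplied by an unspecified constant and capped at one. Its proof passes between three optimisation problems using a Lagrange multiplier. This paper gives a direct proof. The cost of starting a simulation is charged to the outcomes at which the cap is reached, and the theorem then follows from one application of the Cauchy--Schwarz inequality. The argument also identifies the constant, shows that the optimum is essentially unique, and gives the best importance density for lazy ABC.
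\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) fits a model by simulating from it and keeping the parameters whose output resembles the data. Most of the simulations are thrown away. Lazy ABC \citep{Prangle:2014} reduces this waste by pausing each simulation, inspecting a statistic $\phi$ of its current state, and resuming with probability $\alpha(\phi)$. Dividing the weight by $\alpha(\phi)$ leaves its mean unchanged, which is quick to verify. The substantial theoretical question is how to choose $\alpha$. This is answered by Theorem 2 of \citet{Prangle:2014}, called the \emph{tuning theorem} below, and the purpose of this paper is to prove it more simply.

To describe the result, write $\bar{T}_1$ for the mean time taken to reach the pause. Given $\phi$, let $\tau$ be the mean time needed to finish and $\xi$ the mean squared weight of a simulation which is never abandoned. Maximising efficiency amounts to minimising
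\[
\E[\xi/\alpha] \, \bigl(\bar{T}_1 + \E[\alpha\tau]\bigr)
\]
over functions $0 \leq \alpha \leq 1$. The tuning theorem states that $\alpha = \min\{1, \lambda (\xi/\tau)^{1/2}\}$ is a minimiser for some $\lambda>0$. Without the fixed cost $\bar{T}_1$ and the cap $\alpha \leq 1$, the problem would be solved by the Cauchy--Schwarz inequality. The observation behind this paper is that these two obstacles can be removed together. Raise $\tau$ to $m = \max\{\tau, \lambda^2\xi\}$, with $\lambda$ chosen so that the mean increase is $\bar{T}_1$. The new costs absorb the fixed cost, and their uncapped square root rule is exactly the capped rule for the old costs.

The original proof first fixes the mean running time and then relaxes this constraint with a Lagrange multiplier. It solves the relaxed problem by differentiation, argues that varying the multiplier produces every attainable running time, and finally optimises over the running time. Several later papers treat closely related problems. \citet{Prescott:2020} optimise two continuation probabilities in multifidelity ABC by comparing interior and boundary solutions. \citet{Prescott:2021} use a Poisson number of expensive simulations, whose mean needs no cap. \citet{Angelopoulos:2025} obtain a capped square root rule for discrete covariates and constant costs, leaving the threshold to a one dimensional search. The objectives in these papers include further variance terms, which are not considered here.

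Both ingredients of the present proof have earlier sources. The Cauchy--Schwarz argument for uncapped allocation is standard in survey sampling \citep[Chapter 5]{Cochran:1977}; see \citet{Mohri:2026} for a recent use. The equation for $\lambda$ has the form of the reservation value equation of \citet{Weitzman:1979} for optimal search. The device of charging an inspection cost to the favourable outcomes is taken from \citet[Lemma 1]{Kleinberg:2016}, who build on \citet{Weber:1992}. What appears to be new is their combination to prove the tuning theorem. No result from any of these works is assumed.

Section \ref{sec:lazy} sets up the algorithm and its efficiency. Section \ref{sec:tuning} states and proves the tuning theorem, and then draws some consequences, including the optimal importance density. Section \ref{sec:example} works through an example and Section \ref{sec:discussion} compares the proof with the original. The appendices deal with the boundary case $\bar{T}_1=0$ and prove the result on importance densities.

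\section{Lazy ABC} \label{sec:lazy}

Let $\pi(\theta)$ be a prior density and $g(\theta)$ an importance density which is positive wherever $\pi$ is. An iteration of random weight importance sampling draws $\theta$ from $g$, simulates a non-negative likelihood estimate $\hat{L}$, and returns the weight $W_0 = \hat{L}\pi(\theta)/g(\theta)$. In ABC, $\hat{L}$ is the indicator that the simulated data are close to the observations. Any non-negative $\hat{L}$ is allowed here. This is the setting, called lazy importance sampling, in which \citet{Prangle:2014} states the tuning theorem.

The lazy algorithm splits the simulation into an initial stage, with output $X$, and a continuation stage, with output $\hat{L}$. Fix \emph{decision statistics} $\phi = \phi(\theta, X)$ and a measurable function $\alpha(\phi)$ with values in $[0,1]$. Let $U$ be uniform on $(0,1)$ and independent of the simulation. The continuation is run only if $U < \alpha(\phi)$, and the weight returned is $W = \hat{L}_{\text{lazy}} \pi(\theta)/g(\theta)$, where
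\[
\hat{L}_{\text{lazy}} = \frac{\hat{L} \, \ind[U < \alpha(\phi)]}{\alpha(\phi)}.
\]
Throughout, $0/0$ means $0$, $z^+$ means $\max\{z,0\}$, and expectations are taken with $\theta$ drawn from $g$. Call $\alpha$ \emph{admissible} if it satisfies:
\begin{itemize}
\item[C1] $\alpha(\phi)>0$ almost surely on the event $\{W_0>0\}$.
\end{itemize}
This is the positivity condition of \citet{Prangle:2014}, except that nothing is required on null sets or where $\pi(\theta)=0$. The unbiasedness result of that paper is included for completeness.

\begin{theorem} \label{thm:unbiased}
If, given $\theta$, $\alpha(\phi)>0$ almost surely on $\{\hat{L}>0\}$, then $\E(\hat{L}_{\text{lazy}} | \theta) = \E(\hat{L} | \theta)$. Under C1, $\E(W) = \E(W_0)$.
\end{theorem}

\begin{proof}
Averaging over $U$ turns $\hat{L}_{\text{lazy}}$ into $\hat{L}\,\ind[\alpha>0]$ and $W$ into $W_0\ind[\alpha>0]$. In each case the hypothesis allows the indicator to be dropped.
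\end{proof}

\subsection{Efficiency and notation} \label{sec:notation}

Let $\bar{T}_1$ be the expected time of the initial stage. Let $\tau = \bar{T}_2(\phi) \in [0,\infty)$ be the expected time of the continuation stage given $\phi$, and put
\[
\xi = \E[W_0^2 | \phi] = \E\left[ \hat{L}^2 \frac{\pi(\theta)^2}{g(\theta)^2} \,\middle|\, \phi \right].
\]
The argument $\phi$ of $\alpha$, $\xi$ and $\tau$ is usually suppressed. Since $\E(W_0^2\,\ind[\alpha=0]) = \E(\xi\,\ind[\alpha=0])$, condition C1 holds exactly when $\alpha>0$ almost surely on $\{\xi>0\}$.

Averaging over $U$ and conditioning on $\phi$ shows that $\E(W^2)$ and the expected time per iteration are respectively
\[
V(\alpha) = \E[\xi/\alpha], \qquad C(\alpha) = \bar{T}_1 + \E[\alpha\tau].
\]
\emph{Asymptotic efficiency} is the effective sample size per iteration, $\E(W)^2/\E(W^2)$, divided by the expected time per iteration. By Theorem \ref{thm:unbiased} it equals
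\begin{equation} \label{eq:efficiency}
\frac{\E(W_0)^2}{V(\alpha)\,C(\alpha)}.
\end{equation}
The following is assumed throughout. It says only that \eqref{eq:efficiency} is well defined and not identically zero.
\begin{itemize}
\item[C2] $\E(W_0)>0$, every admissible $\alpha$ has $C(\alpha)>0$, and some admissible $\alpha$ has $V(\alpha)$ and $C(\alpha)$ finite.
\end{itemize}
As $\E(W_0)^2 \leq \E(\xi) \leq V(\alpha)$ and $\bar{T}_1 \leq C(\alpha)$, it follows that $0<\E(\xi)<\infty$ and $\bar{T}_1<\infty$.

\section{Tuning} \label{sec:tuning}

Section \ref{sec:theory} contains the tuning theorem and its whole proof. The later subsections give additional results, which the proof does not use.

\subsection{Theory} \label{sec:theory}

For $\lambda>0$ define the admissible rule
\begin{equation} \label{eq:rule}
\alpha_\lambda = \min\left\{1, \lambda \left[\frac{\xi}{\tau}\right]^{1/2}\right\},
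\end{equation}
taking $\alpha_\lambda=1$ wherever $\tau=0$.

\begin{theorem} \label{thm:tuning}
If $\bar{T}_1>0$ then the equation
\begin{equation} \label{eq:lambda}
\E\left[(\lambda^2\xi - \tau)^+\right] = \bar{T}_1
\end{equation}
has a solution $\lambda>0$. Whenever $\lambda>0$ solves \eqref{eq:lambda}, $\alpha_\lambda$ maximises asymptotic efficiency over all admissible functions of $\phi$.
\end{theorem}

\begin{proof}
The function $h(t) = \E[(t\xi-\tau)^+]$ vanishes at $t=0$, is Lipschitz with constant $\E(\xi)$, and tends to infinity with $t$ by monotone convergence, as $\Pr(\xi>0)>0$. So it takes every positive value at some $t>0$, which proves the first claim.

Let $\lambda>0$ solve \eqref{eq:lambda} and put $m = \max\{\tau, \lambda^2\xi\}$, so that $\bar{T}_1 = \E[m-\tau]$. For any admissible $\alpha$,
\begin{equation} \label{eq:chain}
V(\alpha)\,C(\alpha)
= \E\left[\frac{\xi}{\alpha}\right] \E\bigl[(m-\tau) + \alpha\tau\bigr]
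\geq \E\left[\frac{\xi}{\alpha}\right] \E[\alpha m]
\geq \left(\E\sqrt{\xi m}\right)^2.
\end{equation}
The first inequality is $m-\tau \geq \alpha(m-\tau)$ and the second is Cauchy--Schwarz. For $\alpha=\alpha_\lambda$ the first is an equality because $\alpha_\lambda=1$ wherever $m>\tau$. So is the second, because $\alpha_\lambda^2 m = \lambda^2\xi$, which makes $\alpha_\lambda m$ a constant multiple of $\xi/\alpha_\lambda$. Hence $\alpha_\lambda$ minimises $VC$ and maximises \eqref{eq:efficiency}.
\end{proof}

The statement in \citet{Prangle:2014} does not explicitly exclude an initial stage which takes no time. Nothing is lost in this case. Appendix \ref{sec:zero} shows that if \eqref{eq:lambda} has no positive solution then there is no maximiser of any form. Theorem \ref{thm:tuning} therefore gives the original conclusion in every case in which it is true.

\subsection{Consequences} \label{sec:consequences}

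Suppose that $\bar{T}_1>0$. The solution of \eqref{eq:lambda} is then unique. Indeed $h(t)/t = \E[(\xi-\tau/t)^+]$ is non-decreasing, so $h$ is strictly increasing once it is positive. Thus $\lambda$ can be found by bisection. The identity $\alpha_\lambda^2 m = \lambda^2 \xi$ also gives the two factors at the optimum:
\begin{equation} \label{eq:values}
V(\alpha_\lambda) = \lambda^{-1} \E\sqrt{\xi m}, \qquad C(\alpha_\lambda) = \E[\alpha_\lambda m] = \lambda \E\sqrt{\xi m}.
\end{equation}

The maximiser is unique too, apart from null sets and the set $\{\xi=\tau=0\}$, where its value is irrelevant. To see this, note that an optimal $\alpha$ gives equality throughout \eqref{eq:chain}, with all factors finite and positive by C1 and C2. Equality in Cauchy--Schwarz means that $\alpha^2 m = k^2\xi$ almost surely for some $k>0$, so $\alpha = (k/\lambda)\alpha_\lambda$ where $m>0$. Equality in the first step means that $\alpha=1=\alpha_\lambda$ almost surely on $\{m>\tau\}$. This event has positive probability, so $k=\lambda$.

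\citet{Prangle:2014} leaves the meaning of $\lambda$ open. By \eqref{eq:lambda}, any event $A$ determined by $\phi$ satisfies $\E[(\lambda^2\xi-\tau)\ind_A] \leq \bar{T}_1$, with equality for $A=\{\lambda^2\xi>\tau\}$. Therefore
\begin{equation} \label{eq:index}
\lambda^2 = \min_A \frac{\bar{T}_1 + \E[\tau\ind_A]}{\E[\xi\ind_A]},
\end{equation}
where the minimum is over such events with a positive denominator. In ABC with $g=\pi$, $\xi$ is the acceptance probability given $\phi$. So $\lambda^2$ is the least time per acceptance achievable by a deterministic rule ``continue on $A$'', if the bias of such a rule is ignored.

\subsection{Tuning $g$} \label{sec:tuning g}

The best importance density for lazy ABC is also left open by \citet{Prangle:2014}. Suppose that the decision statistics include $\theta$, as in the unrestricted choice $\phi=(\theta,X)$. Then neither $\tau$ nor $\gamma = \E[\hat{L}^2 | \phi]$ depends on $g$. Write $\bar{T}_1(\theta)$ for the expected time of the initial stage given $\theta$.

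\begin{corollary} \label{cor:g}
Suppose that $\bar{T}_1(\theta)$ and $\E(\gamma | \theta)$ are positive and finite wherever $\pi(\theta)>0$. For these $\theta$ let $\lambda(\theta)$ be the positive solution of
\[
\E\left[(\lambda(\theta)^2\gamma - \tau)^+ \,\middle|\, \theta\right] = \bar{T}_1(\theta),
\]
and suppose that $K = \int \pi(\theta)/\lambda(\theta)\,d\theta$ is finite. Then asymptotic efficiency is maximised jointly over $g$ and $\alpha$ by
\[
g(\theta) = \frac{\pi(\theta)}{K\lambda(\theta)}, \qquad
\alpha = \min\left\{1, \lambda(\theta)\left[\frac{\gamma}{\tau}\right]^{1/2}\right\},
\]
with $g=0$ where $\pi=0$ and $\alpha=1$ where $\tau=0$.
\end{corollary}

The proof is in Appendix \ref{sec:g}. If the whole simulation is placed in the initial stage then $\tau=0$, and the corollary gives $g(\theta) \propto \pi(\theta)[\E(\hat{L}^2|\theta)/\bar{T}_1(\theta)]^{1/2}$. This is the density found for sampling without early stopping in Corollary 1 of \citet{Prangle:2014}.

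\section{Example: a binary decision statistic} \label{sec:example}

Consider ABC with $g=\pi$, $\bar{T}_1=1$ and $\tau=7$. Suppose that half of the simulations look promising at the pause and have acceptance probability $\xi=0.09$, while the rest have $\xi=0.0007$. Equation \eqref{eq:lambda} becomes
\[
\tfrac12(0.09\lambda^2-7)^+ + \tfrac12(0.0007\lambda^2-7)^+ = 1,
\]
so $\lambda=10$. The raised cost $m$ is $9$ for promising simulations and stays at $7$ for the others. In effect each promising simulation pays for two initial stages. The optimal continuation probabilities are $1$ and $0.1$, giving $V=0.0485$ and $C=4.85$. Their product is $0.485^2$, which matches the bound in \eqref{eq:chain} since $\E\sqrt{\xi m} = (0.9+0.07)/2 = 0.485$.

\section{Discussion} \label{sec:discussion}

This paper has reduced the tuning theorem for lazy ABC to the existence of a root of \eqref{eq:lambda} and the single display \eqref{eq:chain}. The decision statistics may have any distribution, and $\xi$ and $\tau$ may vanish or be unbounded.

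The saving over the original proof comes from naming $\lambda$ at the outset, so that one candidate is compared directly with all its competitors. This removes both auxiliary families of optimisation problems and the differentiation. It also removes the need to show that $V(\alpha_\lambda)$ and $C(\alpha_\lambda)$ are continuous in $\lambda$, or to determine which running times they cover. Finally, the original proof ends by selecting a best running time, without arguing that one exists. This step does need an argument, since it can fail when $\bar{T}_1=0$. Here existence follows from the case of equality in \eqref{eq:chain}.

The results concern one stopping decision, with $\xi$ and $\tau$ known. In practice these must still be estimated from a pilot run, after which \eqref{eq:lambda} can replace the numerical maximisation over $\lambda$. The effect of estimation error is not studied here.

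\appendix

\section{An initial stage of zero cost} \label{sec:zero}

This appendix shows that Theorem \ref{thm:tuning} covers every problem which has a maximiser.

\begin{proposition}
If some admissible $\alpha$ maximises asymptotic efficiency then \eqref{eq:lambda} has a positive solution.
\end{proposition}

\begin{proof}
Only $\bar{T}_1=0$ needs attention. For any $\lambda>0$ put $m=\max\{\tau,\lambda^2\xi\}$. Using $\tau \leq m$ and $\alpha_\lambda^2 m=\lambda^2\xi$,
\[
V(\alpha_\lambda)\,C(\alpha_\lambda) \leq \E[\xi/\alpha_\lambda]\E[\alpha_\lambda m]
= \left(\E\sqrt{\xi m}\right)^2 \leq \left(\E\sqrt{\xi\tau} + \lambda\E(\xi)\right)^2.
\]
Letting $\lambda \to 0$, a maximiser $\alpha$ must satisfy $\E[\xi/\alpha]\E[\alpha\tau] \leq (\E\sqrt{\xi\tau})^2$. Both factors on the left are finite and positive by C2, so this is a case of equality in Cauchy--Schwarz. Hence for some $k>0$, almost surely $k^2\xi = \alpha^2\tau \leq \tau$. Then $\lambda=k$ solves \eqref{eq:lambda}.
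\end{proof}

For a problem with no maximiser, take $g=\pi$ uniform on $(0,1)$, $\phi=\theta$, $\hat{L}=1$, $\bar{T}_1=0$ and $\tau=\theta$. Here $\xi=1$, and the left side of \eqref{eq:lambda} is positive for every $\lambda>0$.

\section{Proof of Corollary \ref{cor:g}} \label{sec:g}

All integrals are over $\{\theta : \pi(\theta)>0\}$. The arguments of Sections \ref{sec:theory} and \ref{sec:consequences} apply to the conditional distribution given $\theta$, with $\gamma$ in place of $\xi$, so $\lambda(\theta)$ exists and is unique. It is measurable because, for $t>0$, $\lambda(\theta) \leq t$ exactly when $\E[(t^2\gamma-\tau)^+ | \theta] \geq \bar{T}_1(\theta)$.

Let $m = \max\{\tau,\lambda(\theta)^2\gamma\}$ and $S(\theta) = \E[\sqrt{\gamma m}\,|\,\theta]$. For any $g$ and admissible $\alpha$ put
\[
v(\theta) = \E[\gamma/\alpha \,|\, \theta], \qquad c(\theta) = \bar{T}_1(\theta) + \E[\alpha\tau \,|\, \theta].
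\]
The conditional form of \eqref{eq:chain} gives $vc \geq S^2$ almost everywhere. Since $\xi = \gamma\pi^2/g^2$, a second use of Cauchy--Schwarz gives
\[
VC \geq \int \frac{\pi^2 v}{g}\,d\theta \int g c\,d\theta
\geq \left(\int \pi\sqrt{vc}\,d\theta\right)^2
\geq \left(\int \pi S\,d\theta\right)^2.
\]
For the stated $\alpha$, the conditional form of \eqref{eq:values} gives $v=S/\lambda$ and $c=\lambda S$. With the stated $g$ it follows that $V = K\int\pi S\,d\theta$ and $C = K^{-1}\int\pi S\,d\theta$, so the bound is attained. Finally $\E(W_0) = \int \pi(\theta)\E(\hat{L}|\theta)\,d\theta$ does not depend on $g$ or $\alpha$, so this pair maximises \eqref{eq:efficiency}. \qed

\end{document}
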